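\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\fs}{f_{\rho}^{*}}
\newcommand{\fh}{\hat{f}_{\lambda}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}

\title{On the Optimality of Misspecified Kernel Ridge Regression:\\ A Proof by Markov's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Li, Lu and Lin (2023) proved that kernel ridge regression attains the minimax rate $n^{-s\beta/(s\beta+1)}$ for possibly unbounded regression functions in the interpolation space $[\cH]^{s}$, provided that $s+1/\beta$ exceeds the embedding index. Their proof combines $L^{q}$-integrability, a truncation, and Bernstein inequalities for vectors and for operators. We give a short, self-contained proof that uses none of these. Its only tail bound is Markov's inequality, applied three times. The main step bounds the sample covariance operator from below by multiplying the errors of independent blocks of the sample. The proof covers the whole range of the original theorem, needs only four moments of the noise, and removes the factor $\ln^{2}(4/\delta)$ from the bound.
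\end{abstract}

\section{Introduction}

Let $(x_{1},y_{1}),\dots,(x_{n},y_{n})$ be independent observations with a common law $\rho$ on $\cX\times\mathbb{R}$, where $\cX\subseteq\mathbb{R}^{d}$. Write $\mu$ for the law of $x$. The task is to estimate $\fs(x)=\E[y\mid x]$ in the norm of $L^{2}=L^{2}(\cX,\mu)$. Given a reproducing kernel Hilbert space (RKHS) $\cH$ and a parameter $\lambda>0$, kernel ridge regression (KRR) returns
\begin{equation}\label{krr}
\fh=\operatorname*{arg\,min}_{f\in\cH}\Big(\frac1n\sum_{i=1}^{n}(y_{i}-f(x_{i}))^{2}+\lambda\|f\|_{\cH}^{2}\Big).
\end{equation}
The problem is called misspecified when $\fs\notin\cH$.

Three exponents, defined in Section~\ref{sec:ass}, govern the error: the eigenvalue decay rate $\beta$, the embedding index $\alpha_{0}$, and the smoothness $s$ of $\fs$. For $s\le\alpha_{0}$ the function $\fs$ may be unbounded, and the classical analysis does not apply. The main theorem of \citet{zhang2023} shows that KRR still attains the rate $n^{-s\beta/(s\beta+1)}$ if $s+1/\beta>\alpha_{0}$ and $\fs$ lies in a suitable $L^{q}$. It follows that KRR with a Sobolev RKHS is minimax optimal for every $0<s\le2$.

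This paper gives an elementary proof of that theorem. The hypothesis $s+1/\beta>\alpha_{0}$ makes the squared norm of the normalized feature vector smaller than $n$ by a power of $n$. We show that, with this much room, every concentration inequality in the argument can be replaced by a variance computation. The complete proof is Appendix~\ref{app:main}. It relies on the spectral theorem for compact operators and on Markov's inequality.

\subsection{Related work}

Optimal rates for $1\le s\le2$ are due to \citet{caponnetto2007}. Embeddings into $L^{\infty}$ were applied to the misspecified case by \citet{steinwart2009} and \citet{fischer2020}, for bounded $\fs$. \citet{zhang2023} reached unbounded $\fs$ by truncating it at a level that grows with $n$. \citet{zhang2024} extended this to spectral algorithms and showed, by real interpolation, that the required $L^{q}$-integrability is automatic. Both papers invoke a vector Bernstein inequality and a dimension-free operator Bernstein inequality. The latter is a substantial theorem, whose standard proof goes through Lieb's concavity theorem \citep{tropp2015,minsker2017}. We keep the error decomposition of these works, which goes back to \citet{smale2007}, and their deterministic spectral estimates.

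Our treatment of the approximation residual through its variance is not new. It is standard for least squares on finite-dimensional spaces \citep{cohen2013,belloni2015}. In the present range of exponents, \citet{wang2026} recently analyzed KRR with random features by combining a leverage bound with the inequalities of Chebyshev and Bernstein. That paper and \citet{mollenhauer2025} also show that finitely many noise moments suffice, using a Fuk--Nagaev inequality in Hilbert space. For the noise we use only the classical variance formula for a U-statistic \citep{hoeffding1948}.

The work closest in aim is \citet{mourtada2022}, who avoid matrix concentration through exchangeability. Their bound is in expectation and carries powers of $1+\sup_{x}k(x,x)/(n\lambda)$. At the optimal $\lambda$ this factor is bounded only if $s+1/\beta\ge1$, which excludes small $s$.

The step that we have not seen elsewhere is the proof of Proposition~\ref{prop:cov}, which takes the place of the operator Bernstein inequality. It borrows from the golfing scheme of \citet{gross2011} the idea of multiplying the errors of independent batches, and from the moment method the expansion of a power into words. That least squares needs only a lower bound on the sample covariance is well known; see, e.g., \citet{oliveira2016}.

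\section{Preliminaries}

\subsection{Basic concepts}\label{sec:basic}

Let $\cH$ be a separable RKHS on $\cX$ with a bounded continuous kernel $k$, and put $k_{x}=k(x,\cdot)$. Norms and inner products without a subscript are those of $\cH$. For operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm, and $A\preceq B$ means that $B-A$ is positive semidefinite. We write $v\otimes v$ for the map $f\mapsto\langle v,f\rangle v$.

The covariance operator and its sample version are
\[
T=\E[k_{x}\otimes k_{x}],\qquad T_{X}=\frac1n\sum_{i=1}^{n}k_{x_{i}}\otimes k_{x_{i}}.
\]
The operator $T$ has finite trace, and $\langle f,Tf\rangle=\|f\|_{L^{2}}^{2}$. Let $\lambda_{1}\ge\lambda_{2}\ge\cdots$ be its positive eigenvalues, with orthonormal eigenvectors $\lambda_{i}^{1/2}e_{i}\in\cH$. The $e_{i}$ are orthonormal in $L^{2}$, and $(\lambda_{i},e_{i})$ are also the eigenpairs of the integral operator of $k$. The kernel of $T$ is separable and consists of functions vanishing almost everywhere, so
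\begin{equation}\label{mercer}
k_{x}=\sum_{i}\lambda_{i}e_{i}(x)e_{i}\quad\text{in }\cH,\qquad\text{for $\mu$-a.e. }x.
\end{equation}
For $s>0$, the interpolation space $[\cH]^{s}$ consists of those $f=\sum_{i}a_{i}e_{i}\in L^{2}$ for which
\[
\|f\|_{[\cH]^{s}}^{2}=\sum_{i}\lambda_{i}^{-s}a_{i}^{2}<\infty.
\]

\subsection{Assumptions}\label{sec:ass}

\begin{assumption}[Eigenvalue decay rate]\label{a:edr}
There are $\beta>1$ and $C_{0}>0$ with $\lambda_{i}\le C_{0}i^{-\beta}$ for all $i$.
\end{assumption}

\begin{assumption}[Embedding index]\label{a:emb}
With $M_{\alpha}=\|[\cH]^{\alpha}\hookrightarrow L^{\infty}(\cX,\mu)\|$, the embedding index of $\cH$ is
$\alpha_{0}=\inf\{\alpha\in[1/\beta,1]:M_{\alpha}<\infty\}$.
\end{assumption}

The set contains $1$ because $k$ is bounded. We use $M_{\alpha}$ through the known bound \citep[Theorem 9]{fischer2020}
\begin{equation}\label{emb}
\sum_{i}\lambda_{i}^{\alpha}e_{i}(x)^{2}\le M_{\alpha}^{2}\qquad\text{for $\mu$-a.e. }x.
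\end{equation}
To check it, note that outside a single null set, $|\sum_{i}c_{i}\lambda_{i}^{\alpha/2}e_{i}(x)|\le M_{\alpha}\|c\|_{\ell^{2}}$ for all finitely supported rational sequences $c$, and take the supremum over $c$.

\begin{assumption}[Source condition]\label{a:src}
There are $s\in(0,2]$ and $R>0$ with $\fs\in[\cH]^{s}$ and $\|\fs\|_{[\cH]^{s}}\le R$.
\end{assumption}

\begin{assumption}[Moment of error]\label{a:mom}
There is $\tau>0$ such that $\epsilon=y-\fs(x)$ satisfies $\E[\epsilon^{4}\mid x]\le\tau^{4}$ almost surely.
\end{assumption}

\subsection{Review of state-of-the-art results}

The first statement below is the theorem to be reproved.

\begin{proposition}[Upper bound; \citealp{zhang2023}, Theorem 3.1]\label{prop:old}
Let Assumptions~\ref{a:edr}--\ref{a:src} hold with $\lambda_{i}\asymp i^{-\beta}$, $\alpha_{0}<1$ and $s+1/\beta>\alpha_{0}$. Assume that
\begin{equation}\label{bern}
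\E[|\epsilon|^{p}\mid x]\le\tfrac12\,p!\,\sigma^{2}L^{p-2}\qquad(p=2,3,\dots)
\end{equation}
for some $\sigma,L>0$, and that $\fs\in L^{q}$ for some $q>\frac{2(s\beta+1)}{2+(s-\alpha_{0})\beta}$. Take $\lambda\asymp n^{-\beta/(s\beta+1)}$. Then for each $\delta\in(0,1)$ and all sufficiently large $n$, with probability at least $1-\delta$,
\[
\|\fh-\fs\|_{L^{2}}^{2}\le C\Big(\ln\frac4\delta\Big)^{2}n^{-\frac{s\beta}{s\beta+1}},
\]
where $C$ depends on neither $n$ nor $\delta$.
\end{proposition}

The matching lower bound is standard. It plays no part in the upper bound, but we recall its proof in Appendix~\ref{app:lower} for completeness.

\begin{proposition}[Information-theoretic lower bound]\label{prop:lower}
Assume that $\lambda_{i}\ge c_{0}i^{-\beta}$ for some $c_{0}>0$ and all $i\ge1$, and fix $s,R,v>0$. There is $c>0$ with the following property. For each $\delta\in(0,1)$, all sufficiently large $n$ and every estimator $\hat f$, there is an $f$ with $\|f\|_{[\cH]^{s}}\le R$ such that, in the model $y=f(x)+\mathcal{N}(0,v^{2})$,
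\[
\PP\Big(\|\hat f-f\|_{L^{2}}^{2}\ge c\,\delta\,n^{-\frac{s\beta}{s\beta+1}}\Big)\ge1-\delta.
\]
\end{proposition}

\section{Main Results}

We prove Proposition~\ref{prop:old} in the following slightly stronger form.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:edr}--\ref{a:mom} hold with $s+1/\beta>\alpha_{0}$, and take $\lambda\asymp n^{-\beta/(s\beta+1)}$. There are constants $C,C',\nu>0$ such that for every $n$, with probability at least $1-C'n^{-\nu}$,
\[
\|\fh-\fs\|_{L^{2}}^{2}\le C\,n^{-\frac{s\beta}{s\beta+1}}.
\]
The constants depend only on $\beta,C_{0},s,R,\tau$, on the constants in the choice of $\lambda$, and on one pair $(\alpha,M_{\alpha})$ with $\alpha<s+1/\beta$.
\end{theorem}

\begin{remark}[Proposition~\ref{prop:old} follows]
Condition \eqref{bern} with $p=4$ gives Assumption~\ref{a:mom} with $\tau^{4}=12\sigma^{2}L^{2}$. Given $\delta\in(0,1)$, the failure probability is at most $\delta$ once $n\ge(C'/\delta)^{1/\nu}$, and $\ln(4/\delta)>1$. The hypothesis $\fs\in L^{q}$ is not used.
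\end{remark}

\begin{remark}[Sample size]
Our threshold for $n$ is polynomial in $1/\delta$. So is the one that results from the truncation in \citet{zhang2023}, which discards an event whose probability is bounded by a negative power of $n$. For bounded $\fs$ and noise satisfying \eqref{bern}, exponential inequalities give a smaller threshold \citep{fischer2020}. That refinement is not part of Proposition~\ref{prop:old}, and we do not recover it.
\end{remark}

\subsection{Optimality for Sobolev RKHS}

\begin{corollary}\label{cor:sob}
Let $\cX$ be a bounded domain with smooth boundary, and let $\mu$ have a Lebesgue density bounded away from $0$ and $\infty$. Let $\cH=H^{r}(\cX)$ with $r>d/2$, and put $\beta=2r/d$. Under Assumptions~\ref{a:src} and~\ref{a:mom}, with $\lambda\asymp n^{-\beta/(s\beta+1)}$, the conclusion of Theorem~\ref{thm:main} holds for every $s\in(0,2]$, and the rate is minimax optimal.
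\end{corollary}

This recovers the Sobolev theorem of \citet{zhang2023}. The only Sobolev embedding that we need is the one into $L^{\infty}$.

\subsection{Sketch of proof}

Fix $\alpha<s+1/\beta$ with $M_{\alpha}<\infty$. The normalized feature $\phi(x)=(T+\lambda)^{-1/2}k_{x}$ satisfies
\[
\|\phi(x)\|^{2}\le K\asymp\lambda^{-\alpha},\qquad\E\|\phi(x)\|^{2}\le D\asymp\lambda^{-1/\beta}.
\]
Since $n\asymp\lambda^{-s-1/\beta}$, the ratio $K/n$ decays like a power of $n$. The normal equation of KRR reads
\[
(I-\Delta)u=\zeta+\xi.
\]
Here $\|u\|$ dominates the estimation error, $\Delta$ is the covariance of $\phi$ minus its sample version, $\zeta$ comes from the approximation residual, and $\xi$ comes from the noise.

\paragraph{The residual and the noise.}
The second moment of $\zeta$ is at most $K/n$ times the squared $L^{2}$ approximation error, so the pointwise size of $\fs$ never matters. The variable $\|\xi\|^{2}$ has mean $O(D/n)$ and standard deviation $o(D/n)$.

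\paragraph{The sample covariance.}
It remains to show $\Delta\preceq I/2$. The direct estimate $\E\|\Delta\|_{\HS}^{2}\le DK/n\asymp\lambda^{s-\alpha}$ suffices only when $s>\alpha$, where $\fs$ is bounded anyway. The obstacle is the factor $D$. We therefore cut the sample into blocks of size about $b$, with $K\ll b\ll n$, and let $B_{j}$ be the positive part of the covariance error of block $j$. A product of $m$ distinct $B_{j}$ has mean squared Hilbert--Schmidt norm at most $D(K/b)^{m}$. The small factor occurs $m$ times and $D$ only once, so a fixed $m$ is enough. Finally, $\Delta$ is dominated by the average $B$ of the $B_{j}$, and almost every term in the expansion of $B^{m}$ is such a product.

\section{Conclusion and Discussion}

The optimal rate of misspecified KRR follows from three moment computations. The table lists what each one replaces in the original proof.

\begin{center}
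\begin{tabular}{@{}lp{7.2cm}p{5cm}@{}}
\toprule
Term & \citet{zhang2023} & This paper\\
\midrule
Residual & $L^{q}$ tail bound, truncation at a tuned level, sup-norm bounds for $s\le\alpha_{0}$ and for $s>\alpha_{0}$ & Variance of a mean\\[2pt]
Noise & Moments of all orders and the vector Bernstein inequality & Variance of a squared norm\\[2pt]
Covariance & Dimension-free operator Bernstein inequality and a Neumann series & Second moment of a product of independent operators\\
\bottomrule
\end{tabular}
\end{center}

The shortest proof that we can assemble from the literature makes the first replacement, in the manner of \citet{cohen2013} or \citet{wang2026}, and still depends on both Bernstein inequalities. The last two rows remove that dependence, and their proofs are about as long as the usual verification of the hypotheses of those inequalities.

The method needs $K/n$ to be small. Like the original theorem, it says nothing about optimality when $s+1/\beta\le\alpha_{0}$.

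\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Since $\alpha_{0}<s+1/\beta$, we can fix $\alpha\in[1/\beta,1]$ with $\alpha<s+1/\beta$ and $M_{\alpha}<\infty$. Put $T_{\lambda}=T+\lambda I$. We use twice the inequality
\begin{equation}\label{scalar}
\frac{a}{a+a'}\le\min\Big\{1,\frac{a}{a'}\Big\}\le\Big(\frac{a}{a'}\Big)^{\theta}\qquad(a,a'>0,\ 0\le\theta\le1).
\end{equation}

\subsection{The approximation error}

Let $f_{\lambda}=T_{\lambda}^{-1}\E[\fs(x)k_{x}]\in\cH$, and let $h=\fs-f_{\lambda}$ be the residual. If $\fs=\sum_{i}a_{i}e_{i}$, then \eqref{mercer} gives $f_{\lambda}=\sum_{i}\frac{\lambda_{i}}{\lambda_{i}+\lambda}a_{i}e_{i}$. By \eqref{scalar} with $\theta=s/2$,
\begin{equation}\label{approx}
\|h\|_{L^{2}}^{2}=\sum_{i}\Big(\frac{\lambda}{\lambda+\lambda_{i}}\Big)^{2}a_{i}^{2}\le\lambda^{s}\sum_{i}\lambda_{i}^{-s}a_{i}^{2}\le R^{2}\lambda^{s}.
\end{equation}

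\subsection{The estimation error}

Let $\phi(x)=T_{\lambda}^{-1/2}k_{x}$ and $\Sigma=\E[\phi(x)\otimes\phi(x)]=T\,T_{\lambda}^{-1}$, so that $\Sigma\preceq I$. By \eqref{mercer}, \eqref{scalar} with $\theta=\alpha$, and \eqref{emb}, almost surely
\begin{equation}\label{K}
\|\phi(x)\|^{2}=\sum_{i}\frac{\lambda_{i}}{\lambda_{i}+\lambda}e_{i}(x)^{2}\le M_{\alpha}^{2}\lambda^{-\alpha}=:K.
\end{equation}
By Assumption~\ref{a:edr}, with a constant $C_{1}$ depending only on $C_{0}$ and $\beta$,
\begin{equation}\label{D}
\E\|\phi(x)\|^{2}=\tr\Sigma=\sum_{i}\frac{\lambda_{i}}{\lambda_{i}+\lambda}\le\int_{0}^{\infty}\frac{C_{0}\,\mathrm{d}t}{C_{0}+\lambda t^{\beta}}=C_{1}\lambda^{-1/\beta}=:D.
\end{equation}
Write $\phi_{i}=\phi(x_{i})$ and $\epsilon_{i}=y_{i}-\fs(x_{i})$, and define
\[
\zeta=\frac1n\sum_{i=1}^{n}h(x_{i})\phi_{i}-\E[h(x)\phi(x)],\qquad
\xi=\frac1n\sum_{i=1}^{n}\epsilon_{i}\phi_{i},\qquad
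\Delta=\Sigma-\frac1n\sum_{i=1}^{n}\phi_{i}\otimes\phi_{i}.
\]

The first-order condition for \eqref{krr} is $(T_{X}+\lambda)\fh=\frac1n\sum_{i}y_{i}k_{x_{i}}$, and the definition of $f_{\lambda}$ says that $\lambda f_{\lambda}=\E[h(x)k_{x}]$. Hence
\[
(T_{X}+\lambda)(\fh-f_{\lambda})=\frac1n\sum_{i=1}^{n}\big(h(x_{i})+\epsilon_{i}\big)k_{x_{i}}-\E[h(x)k_{x}].
\]
Applying $T_{\lambda}^{-1/2}$ gives $(I-\Delta)u=\zeta+\xi$, where $u=T_{\lambda}^{1/2}(\fh-f_{\lambda})$. If $\Delta\preceq I/2$, then $\frac12\|u\|^{2}\le\langle u,\zeta+\xi\rangle$. Since $T\preceq T_{\lambda}$, we conclude that
\begin{equation}\label{est}
\Delta\preceq I/2\quad\Longrightarrow\quad\|\fh-f_{\lambda}\|_{L^{2}}\le\|u\|\le2\|\zeta\|+2\|\xi\|.
\end{equation}
We now bound $\zeta$, $\xi$ and $\Delta$ in turn.

\begin{proposition}[Residual]\label{prop:res}
$\PP\big(\|\zeta\|^{2}>R^{2}\lambda^{s}\big)\le K/n$.
\end{proposition}

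\begin{proof}
The vector $\zeta$ is a centered mean of $n$ i.i.d.\ vectors. By \eqref{K} and \eqref{approx},
\[
\E\|\zeta\|^{2}\le\frac1n\E\big[h(x)^{2}\|\phi(x)\|^{2}\big]\le\frac Kn R^{2}\lambda^{s}.
\]
Apply Markov's inequality.
\end{proof}

\begin{proposition}[Noise]\label{prop:noise}
$\PP\big(\|\xi\|^{2}>2\tau^{2}D/n\big)\le(2+K/n)/D$.
\end{proposition}

\begin{proof}
The vectors $z_{i}=\epsilon_{i}\phi_{i}$ are i.i.d.\ and centered. Assumption~\ref{a:mom} implies $\E[\epsilon^{2}\mid x]\le\tau^{2}$. Together with \eqref{K} and \eqref{D} it gives
\[
\E\|z_{1}\|^{2}\le\tau^{2}D,\qquad\E\|z_{1}\|^{4}\le\tau^{4}KD,\qquad\E\langle z_{1},z_{2}\rangle^{2}\le\tau^{4}\tr\Sigma^{2}\le\tau^{4}D.
\]
The terms of
\[
W:=n^{2}\|\xi\|^{2}=\sum_{i}\|z_{i}\|^{2}+2\sum_{i<j}\langle z_{i},z_{j}\rangle
\]
are pairwise uncorrelated. Indeed, the diagonal terms are independent, and in any other pair one term is linear in some $z_{i}$ that is absent from the other. Thus $\E W\le n\tau^{2}D$ and $\operatorname{Var}W\le\tau^{4}D(nK+2n^{2})$. Apply Markov's inequality to $(W-\E W)^{2}$ at the level $(n\tau^{2}D)^{2}$.
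\end{proof}

\begin{proposition}[Sample covariance]\label{prop:cov}
For all integers $m\ge1$ and $1\le b\le n$,
\[
\PP\big(\Delta\not\preceq I/2\big)\le2^{m}\Big(\frac{m^{2}b}{n}+\sqrt{D\,(K/b)^{m}}\Big).
\]
\end{proposition}

\begin{proof}
Partition $\{1,\dots,n\}$ into blocks $J_{j}$ with $b\le|J_{j}|\le2b$. Put
\[
w_{j}=\frac{|J_{j}|}{n},\qquad\Delta_{j}=\Sigma-\frac{1}{|J_{j}|}\sum_{i\in J_{j}}\phi_{i}\otimes\phi_{i},
\]
and let $B_{j}$ be $\Delta_{j}$ with its negative eigenvalues replaced by zero. The $B_{j}$ are independent, and $\|B_{j}\|\le1$ because $\Delta_{j}\preceq\Sigma\preceq I$. Moreover,
\[
\Delta=\sum_{j}w_{j}\Delta_{j}\preceq\sum_{j}w_{j}B_{j}=:B.
\]

Since $\Delta_{j}$ is a mean of i.i.d.\ centered operators,
\[
\E B_{j}^{2}\preceq\E\Delta_{j}^{2}=\frac{\E\big[\|\phi_{1}\|^{2}\,\phi_{1}\otimes\phi_{1}\big]-\Sigma^{2}}{|J_{j}|}\preceq\frac Kb\,\Sigma\preceq\frac Kb\,I.
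\]
Hence $\E\|B_{j}\|_{\HS}^{2}\le DK/b$. Also, for any Hilbert--Schmidt operator $Q$ independent of $B_{j}$,
\[
\E\|B_{j}Q\|_{\HS}^{2}=\E\tr\big(Q^{*}(\E B_{j}^{2})Q\big)\le\frac Kb\,\E\|Q\|_{\HS}^{2}.
\]
By induction,
\begin{equation}\label{prod}
\E\|B_{j_{1}}\cdots B_{j_{m}}\|_{\HS}^{2}\le D\,(K/b)^{m}\qquad\text{if $j_{1},\dots,j_{m}$ are distinct.}
\end{equation}

As $B$ is self-adjoint,
\[
\|B\|^{m}=\|B^{m}\|\le\sum_{j_{1},\dots,j_{m}}w_{j_{1}}\cdots w_{j_{m}}\,\|B_{j_{1}}\cdots B_{j_{m}}\|,
\]
and the weights in this sum add up to $1$. The tuples with a repeated index have total weight at most $\binom m2\sum_{j}w_{j}^{2}\le m^{2}b/n$, and their products have norm at most $1$. For every other tuple, the expected norm is at most $\sqrt{D(K/b)^{m}}$, by \eqref{prod} and Cauchy--Schwarz. Therefore
\[
\E\|B\|^{m}\le\frac{m^{2}b}{n}+\sqrt{D\,(K/b)^{m}}.
\]
If $\Delta\not\preceq I/2$, then $\|B\|^{m}>2^{-m}$. Apply Markov's inequality.
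\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Outside the three events above, \eqref{approx} and \eqref{est} give
\[
\|\fh-\fs\|_{L^{2}}\le\|h\|_{L^{2}}+2\|\zeta\|+2\|\xi\|\le3R\lambda^{s/2}+3\tau\sqrt{D/n}.
\]
For $\lambda\asymp n^{-\beta/(s\beta+1)}$ we have $D\asymp n^{1/(s\beta+1)}$ and $\lambda^{s}\asymp D/n\asymp n^{-s\beta/(s\beta+1)}$. This is the asserted bound.

To estimate the three probabilities, define $\gamma$ by $1-2\gamma=\alpha/(s+1/\beta)$. Then $0<\gamma<1/2$ and $K=O(n^{1-2\gamma})$. Take
\[
b=\lceil n^{1-\gamma}\rceil,\qquad m=\lceil2+1/\gamma\rceil.
\]
The integer $m$ does not depend on $n$. Both $b/n$ and $K/b$ are $O(n^{-\gamma})$, and $D=O(n)$, so $D(K/b)^{m}=O(n^{1-m\gamma})=O(n^{-2\gamma})$. By Propositions~\ref{prop:res}--\ref{prop:cov}, the three events have total probability $O(n^{-\gamma}+1/D)$. This proves the theorem with $\nu=\min\{\gamma,1/(s\beta+1)\}$. \qed

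\section{Proof of Corollary~\ref{cor:sob}}

The norms of $L^{2}(\cX,\mu)$ and of the Lebesgue $L^{2}$ space are equivalent, and the two measures have the same null sets. We may therefore use three classical facts about Sobolev spaces:
\begin{enumerate}
\item $\lambda_{i}\asymp i^{-2r/d}$ \citep{edmunds1996};
\item $[H^{r}(\cX)]^{\alpha}=H^{r\alpha}(\cX)$ with equivalent norms, for $0<\alpha<1$ \citep[Theorem 4.6]{steinwart2012};
\item $H^{t}(\cX)\hookrightarrow L^{\infty}(\cX)$ for $t>d/2$ \citep{adams2003}.
\end{enumerate}
The first gives Assumption~\ref{a:edr}. The other two give $M_{\alpha}<\infty$ for $1/\beta<\alpha<1$, so $\alpha_{0}=1/\beta$. Thus $s+1/\beta>\alpha_{0}$ for every $s>0$, and Theorem~\ref{thm:main} applies.

Optimality follows from the first fact and Proposition~\ref{prop:lower}, because Gaussian noise of small enough variance satisfies both Assumption~\ref{a:mom} and \eqref{bern}. \qed

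\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

This is the usual Fano argument on a hypercube \citep[cf.][Chapter 2]{tsybakov2009}. Put
\[
p=\lfloor n^{1/(s\beta+1)}\rfloor,\qquad c_{1}=\min\{c_{0}^{s}R^{2},\,v^{2}/8\},\qquad a=\sqrt{c_{1}\delta/n}.
\]
For $\omega\in\{\pm1\}^{p}$ let $f_{\omega}=a\sum_{i\le p}\omega_{i}e_{i}$. Then $\|f_{\omega}\|_{[\cH]^{s}}^{2}\le a^{2}c_{0}^{-s}p^{s\beta+1}\le R^{2}$.

Let $\hat\omega_{i}\in\{\pm1\}$ be the sign of $\langle\hat f,e_{i}\rangle_{L^{2}}$, and let $A$ be the event that $\hat\omega$ and $\omega$ differ in fewer than $p/4$ coordinates. Outside $A$, Bessel's inequality gives
\[
\|\hat f-f_{\omega}\|_{L^{2}}^{2}\ge\frac{a^{2}p}{4}\ge\frac{c_{1}}{8}\,\delta\,n^{-\frac{s\beta}{s\beta+1}}.
\]

Draw $\omega$ uniformly. Let $P_{1}$ be the joint law of $\omega$ and the sample when the regression function is $f_{\omega}$, and let $P_{0}$ be their joint law when it is $0$. Then
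\[
\mathrm{KL}(P_{1},P_{0})=\frac{na^{2}p}{2v^{2}}\le\frac{\delta p}{16}.
\]
Under $P_{0}$ the sample is independent of $\omega$, so the binomial tail bound gives $P_{0}(A)\le e^{-p/8}$. Fano's inequality, in the form $P_{1}(A)\ln(1/P_{0}(A))\le\mathrm{KL}(P_{1},P_{0})+\ln2$, yields
\[
P_{1}(A)\le\frac\delta2+\frac{8\ln2}{p}\le\delta
\]
for large $n$. Hence $P_{1}(A\mid\omega)\le\delta$ for at least one $\omega$, and $f=f_{\omega}$ has the required property with $c=c_{1}/8$. \qed

\end{document}
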